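# What Survives an Undisclosed Search over Very Many Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables (IVs) are often chosen from a pool of valid candidates that the reader never sees. I study searches that maximise a first-stage score plus arbitrary data-independent preferences. In the Gaussian model, given bounds on the degree of endogeneity, the reported moment obeys exponential inequalities that involve neither the size of the pool nor the strength of identification. If endogeneity has a known sign, one tail needs no multiplicity correction. The resulting test uses only the reported IV. It is asymptotically valid for short-memory, sub-exponential time series with $k$ candidates, $T$ observations and $\log k=o(T^{1/17})$, under a non-degeneracy condition. The test is sharp in an i.i.d. Gaussian benchmark with one regressor, slowly diverging first-stage strength, and distinct IV and least-squares estimands. There, no valid test has power on the half-line that starts at the IV estimand and points away from least squares, and the proposed test consistently rejects every other value. I apply the results to a New Keynesian Phillips Curve with weakly predictable inflation changes.

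## 1 Introduction

Under rational expectations, every predetermined variable is a valid instrumental variable (IV) for a forward-looking relation such as the New Keynesian Phillips Curve (NKPC). An empirical study reports a handful of them and rarely says how many were tried. The dangers of screening IVs for relevance have been known at least since Hall, Rudebusch and Wilcox (1996). Dovì (2021) shows by simulation that they extend to weak-identification robust tests. After keeping the IVs most correlated with the regressors, a rule he calls crude thresholding, a nominal 10% test rejects the true NKPC about 40% of the time. He also finds that this rule picks IVs much like the traditional ones, and notes that the selection behind published work cannot be reconstructed. This raises the question of what can still be learnt from such work.

Most existing remedies start from the pool. Sup Score tests use every candidate, and their critical values can grow like $\sqrt{2\log k}$ with the number $k$ of candidates (Belloni et al., 2012; Dovì, 2021; Ding, Yang and Guo, 2026). Sample splitting requires the search to be run on part of the data (Mikusheva, 2021). Conditional inference requires the selection event (Bi, Kang and Taylor, 2020; Andrews, Kitagawa and McCloskey, 2024), and simultaneous inference requires at least a bound on the pool (Berk et al., 2013). McCloskey and Michaillat (2020) dispense with the pool by modelling how many attempts a researcher can afford. This paper uses instead the fact that a search for *strong* IVs distorts the moment condition in a predictable direction.

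The first contribution is a pair of finite-sample Gaussian inequalities (Theorem 1). Given bounds on the degree of endogeneity, they confine the reported moment between two multiples of the reported first-stage score, up to an error that does not grow with $k$. When endogeneity has a known sign, one multiple is zero. No Kronecker covariance structure is required, which matters because serial correlation generally destroys that structure.

The second contribution is a test for dependent, non-Gaussian data that uses only the reported IV (Theorem 2). Besides the endogeneity bounds, its main requirements are short memory, sub-exponential tails, a non-degenerate first-stage error and $\log k=o(T^{1/17})$. I derive the bounds for heteroskedastic i.i.d. data with any first stage, and for forward-looking equations with feedback and a first-stage $R^2$ that tends to zero. For an NKPC of the latter kind whose inflation weights sum to one, the search cannot push the estimated forward-looking weight significantly above both its true value and an explicit threshold. The threshold is one half when the curve is flat.

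The third contribution is a converse (Theorem 3). In an i.i.d. Gaussian benchmark with any fixed number of regressors, I characterise, apart from a boundary case, the parameter values that the reported data can refute. The proposed test refutes them consistently. For each remaining value, there is a model in which that value is true and crude thresholding produces a reported sample asymptotically indistinguishable from the benchmark.

Several earlier ideas are related. The asymmetry of the winner's curse for the selected score itself is familiar (see Benjamini, Hechtlinger and Stark, 2019). Here the object of interest is a second process, evaluated where the first is largest. Nevo and Rosen (2012) obtain bounds by assuming that an IV is correlated with the error in the same direction as the regressor, and Theorem 1 derives a restriction of this kind from the search. Its proof combines a change of variables, in the spirit of the monotone shifts of Üstünel and Zakai (2000), with Gaussian isoperimetry. The Gaussian approximation uses the interpolation technique of Chernozhukov, Chetverikov and Kato (2013) and Zhang and Cheng (2018).

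**Notation.** $\Phi$ is the standard normal distribution function, $|\cdot|$ is the Euclidean norm, and $L=\log(kT)$. The constant $C$ may change between occurrences but depends on neither $T$ nor the candidate, and $A\lesssim B$ means $A\le CB$. Distributions and $k$ may vary with $T$.

**Organisation of the paper.** Section 2 describes the model and the search. Section 3 develops the inequalities and the test, Section 4 the converse, and Section 5 the implications for the NKPC. Section 6 concludes. Proofs are in the appendices.

## 2 Model

Consider a structural equation with $k$ valid candidate IVs,

$$
y_t=g(Y_t,X_t,\theta)+\varepsilon_t,\qquad \mathbb E[Z_{tj}\varepsilon_t]=0,\quad j=1,\dots,k, \tag{1}
$$

where $Y_t$ is endogenous and $X_t$ is exogenous. The hypothesis is $H_0:\theta=\theta_0$, with residual $\varepsilon_{0t}=y_t-g(Y_t,X_t,\theta_0)$. Outside Section 4, I write $Y_t$ for the one regressor whose first stage guides the search, although the equation may contain others. The *score* and the *moment* of candidate $j$ are

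$$
a_j=\frac1{\sqrt T}\sum_{t=1}^T Z_{tj}Y_t,\qquad x_j=\frac1{\sqrt T}\sum_{t=1}^T Z_{tj}\varepsilon_{0t}. \tag{2}
$$

The sign of an IV is arbitrary, so I set $Z_{t,-j}=-Z_{tj}$ and $J=\{\pm1,\dots,\pm k\}$. A *search* reports

$$
\hat\jmath=\arg\max_{j\in J}\,(a_j+\tau_j), \tag{3}
$$

with ties broken by a fixed ordering. The preferences $\tau_j=\tau_{-j}\in[-\infty,\infty)$ are independent of the data and not all $-\infty$, but are otherwise unrestricted. They may reflect tradition, economic plausibility or chance. By construction, $a_{\hat\jmath}\ge0$. The reader observes $y$, the regressors and $Z_{\hat\jmath}$, but not $k$, $\tau$ or the discarded IVs.

When several IVs are reported, the reader can take the one with the largest absolute score. This satisfies (3) with $\tau=0$ whenever the reported set contains the best candidate in the pool. For standardised IVs, that covers crude thresholding, forward selection, and a LASSO path stopped before its first entrant drops out. Random selection satisfies (3) with $\tau_j\in\{0,-\infty\}$. The reader need not know which rule was used. A search for a favourable second-stage result is not covered.

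## 3 Methodology

### 3.1 Post-Selection Inequalities in the Gaussian Model

I measure endogeneity by two numbers $\rho_-,\rho_+\ge0$ such that, for all $i,j\in J$,

$$
-\rho_-\operatorname{Var}(a_i-a_j)\le \operatorname{Cov}(a_i-a_j,\,x_i-x_j)\le\rho_+\operatorname{Var}(a_i-a_j). \tag{4}
$$

With fixed IVs and i.i.d. errors, the ratio of this covariance to this variance is the slope from regressing the structural error on the first-stage error. It is the same for every pool, and positive endogeneity gives $\rho_-=0$. Section 3.2 gives more general bounds that are also free of the pool.

Define

$$
V_j^{\pm}=\operatorname{Var}(x_j\mp\rho_\pm a_j)+2\rho_\pm^2\operatorname{Var}(a_j),
$$

and let $\kappa(0)=1$ and $\kappa(\rho)=(1+\sqrt2)/2$ for $\rho>0$.

**Theorem 1.** *Let $(a_j,x_j)_{j\in J}$ be jointly Gaussian, with $(a_{-j},x_{-j})=-(a_j,x_j)$, $\mathbb E[x_j]=0$ and arbitrary $\mathbb E[a_j]$. Let $\hat\jmath$ be given by (3), and let $\eta>0$. The left inequality in (4) implies*

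$$
\mathbb E\exp\Big\{-\eta(x_{\hat\jmath}+\rho_-a_{\hat\jmath})-\tfrac12\eta^2V^-_{\hat\jmath}\Big\}\le\kappa(\rho_-), \tag{5}
$$

*and the right inequality in (4) implies*

$$
\mathbb E\exp\Big\{\eta(x_{\hat\jmath}-\rho_+a_{\hat\jmath})-\tfrac12\eta^2V^+_{\hat\jmath}\Big\}\le\kappa(\rho_+).
$$

*Proof.* See Appendix B. ∎

The reported moment therefore lies between $-\rho_-a_{\hat\jmath}$ and $\rho_+a_{\hat\jmath}$, up to an error with Gaussian tails, however large the pool. Given $\rho_\pm$, every term refers to the reported IV alone. In particular, if $\rho_-=0$ and all $\operatorname{Var}(x_j)\le1$, Markov's inequality with $\eta=c>0$ gives

$$
\mathbb P(x_{\hat\jmath}\le-c)\le e^{-c^2/2}. \tag{6}
$$

The next result shows when the ordinary normal bound can replace (6).

**Proposition 1.** *Let $(a_j,x_j)_{j\in J}$ be as in Theorem 1, and let $c>0$.*

*i. Suppose all $a_j$ and $x_j$ have unit variance and, for some $\varrho\in[0,1]$, the vector $(x_j-\varrho a_j)_j$ is independent of $(a_j)_j$. Let $\hat\jmath$ maximise $U_j(a_j)$ for arbitrary non-random, non-decreasing functions $U_j$, with ties broken by a fixed ordering. Then $\mathbb P(x_{\hat\jmath}\le-c)\le\Phi(-c)$.*

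*ii. Over all models and searches to which (6) applies, the supremum of $\mathbb P(x_{\hat\jmath}\le-c)$ is at least $2\Phi(-c)$.*

*Proof.* See Appendix C. ∎

Part i covers the homoskedastic normal model with fixed IVs and known variances. It includes the rule that reports the first IV whose $F$ statistic exceeds 10, or the strongest IV if none does. To see this, take $U_j(a)=\arctan a+4(k+1-|j|)\mathbf 1\{a>\sqrt{10}\}$.

By part ii and (6), the smallest universally valid one-sided 5% critical value lies between 1.96 and 2.45. For comparison, the two-sided 10% Bonferroni value for the 359 IVs in Dovì (2021) is 3.63.

### 3.2 A Test for Dependent Data

Let $\hat\Sigma$ estimate the $2\times2$ long-run covariance matrix of the reported score and moment. Let $\hat\rho_\pm\ge0$ be values for the bounds in (4), and let $\hat V^\pm$ be the resulting plug-in versions of $V^\pm_{\hat\jmath}$. Let $\hat\sigma$ be a reference scale, such as the sample standard deviation of $\varepsilon_{0t}$. For $\alpha\in(0,1)$, the critical values are

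$$
c_\pm=\sqrt{2\log\{\kappa(\hat\rho_\pm)/\alpha\}}\;\cdot\;\frac12\Big(\hat\sigma+\frac{\hat V^\pm}{\hat\sigma}\Big).
$$

The decision rule is

$$
\text{Reject }H_0\iff x_{\hat\jmath}\le-\hat\rho_-a_{\hat\jmath}-c_-\quad\text{or}\quad x_{\hat\jmath}\ge\hat\rho_+a_{\hat\jmath}+c_+. \tag{7}
$$

To state the conditions, let $e_t$ be i.i.d. shocks of any dimension, let $\mathcal F_t=\sigma(e_s:s\le t)$, and fix a horizon $h\ge0$. A scalar process $U_t=G(\dots,e_{t+h-1},e_{t+h})$ has *short memory* if

$$
\big\|U_t-\mathbb E[U_t\mid e_{t+h-q},\dots,e_{t+h}]\big\|_{2}\le Ce^{-q/C}\quad\text{for all }q\ge0.
$$

This follows from geometric moment contraction, the dependence condition in Dovì (2021). The process is *sub-exponential* if $\mathbb E\exp(|U_t|/C)\le2$, and *sub-Gaussian* if $\mathbb E\exp(U_t^2/C)\le2$.

**Assumption 1.** *Under $H_0$:*

*i. For arbitrary constants $m_j$, and uniformly in $j=1,\dots,k$,*

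$$
a_j=m_j+\frac1{\sqrt T}\sum_t\psi_{tj}+o_p(L^{-1/2}),\qquad x_j=\frac1{\sqrt T}\sum_t\chi_{tj}+o_p(L^{-1/2}).
$$

*ii. The processes $\psi_{tj}$ and $\chi_{tj}$ have mean zero and short memory, and are sub-exponential.*

*iii. $L=o(T^{1/17})$.*

*iv. With variances and covariances read as the long-run ones implied by $(\psi,\chi)$, condition (4) holds with $\rho_\pm\le C$, and $\operatorname{Var}(x_i-x_j)\le C\operatorname{Var}(a_i-a_j)$ for all $i,j\in J$.*

*v. $\hat\Sigma-\Sigma_{\hat\jmath}=o_p(1)$, where $\Sigma_j=\Sigma_{-j}$ is the long-run covariance matrix of $(\psi_{tj},\chi_{tj})$.*

Since the $m_j$ are unrestricted, identification may be absent and any number of candidates may be tied for strongest. Candidates may also be arbitrarily close to collinear. The second half of Assumption 1.iv requires only that candidates with nearly identical score noise have nearly identical moments.

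The following examples give primitive conditions. In both, $H_0$ and Assumption 1.iii are maintained, and $\hat\Sigma$ is the Newey and West (1987) estimator for the demeaned series $(Z_{t\hat\jmath}Y_t,Z_{t\hat\jmath}\varepsilon_{0t})$. Its bandwidth satisfies $b_T\to\infty$ and $b_T\lesssim T^{1/5}$.

**Example 1.** Let $(Z_t,Y_t,\varepsilon_t)$ be i.i.d. with sub-Gaussian coordinates. Suppose that $\mathbb E[\varepsilon_t\mid Z_t]=0$, that $\operatorname{Var}(\varepsilon_t\mid Z_t)\le C\operatorname{Var}(Y_t\mid Z_t)$, and that

$$
-\rho_-\operatorname{Var}(Y_t\mid Z_t)\le\operatorname{Cov}(Y_t,\varepsilon_t\mid Z_t)\le\rho_+\operatorname{Var}(Y_t\mid Z_t)
$$

with $\rho_\pm\in[0,C]$. Then Assumption 1 holds, whatever the strength of the first stage.

**Example 2.** Let each $Z_{tj}$ be $\mathcal F_{t-1}$-measurable, and let

$$
Y_t=v_t+r_T\mu_t,\qquad\varepsilon_t=\varepsilon_t^\circ+r_T\mu_t^\circ,\qquad 0\le r_T=o(L^{-5/2}).
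$$

Suppose $Z_{tj}$, $\mu_t$ and $\mu_t^\circ$ are sub-Gaussian with short memory. The forecast errors are $v_t=\sum_{l=0}^hv^{(l)}(e_{t+l})$ and $\varepsilon_t^\circ=\sum_{l=0}^h\varepsilon^{(l)}(e_{t+l})$, with mean-zero sub-Gaussian summands. Define the co-spectrum

$$
f_{v\varepsilon}(\omega)=\sum_{|n|\le h}\mathbb E[v_t\varepsilon^\circ_{t+n}]\cos(n\omega),
$$

and define $f_{vv}$ and $f_{\varepsilon\varepsilon}$ in the same way. Suppose that

$$
-\rho_-f_{vv}(\omega)\le f_{v\varepsilon}(\omega)\le\rho_+f_{vv}(\omega)\quad\text{for all }\omega,
$$

with $\rho_\pm\in[0,C]$. For each difference $W_t=Z_{ti}-Z_{tj}$, $i,j\in J$, write $\mathbb E[W_tW_{t+n}]=\int\cos(n\omega)\,dF_W(\omega)$, and suppose that $\int f_{vv}\,dF_W\ge\mathbb E[W_t^2]/C$. (This is automatic if $f_{vv}\ge1/C$.) Then Assumption 1 holds.

*Proof.* See Appendix A, which also treats partialled-out controls and in-sample standardisation. ∎

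Example 2 allows nonlinear feedback from the errors to later IVs. The first-stage $R^2$ must vanish, but the concentration parameter may be of any order below $T/L^5$. The bounds depend only on the errors. If $f_{vv}\ge1/C$, the reader can estimate the extremes of $f_{v\varepsilon}/f_{vv}$ from the first $h$ sample autocovariances of $(Y_t,\varepsilon_{0t})$. The error is $O_p(r_T+T^{-1/2})$, so widening the estimated range by $1/\log T$ meets the requirement on $\hat\rho_\pm$ below.

**Theorem 2.** *Let $H_0$ and Assumption 1 hold, and let $\hat\jmath$ be given by (3). Suppose that $\hat\rho_\pm-\rho_\pm=o_p(1)$, that $\mathbb P(\hat\rho_\pm\ge\rho_\pm)\to1$, and that $\hat\sigma-\sigma_T=o_p(1)$ for non-random $\sigma_T\in[1/C,C]$. Then*

$$
\limsup_{T\to\infty}\mathbb P(x_{\hat\jmath}\le-\hat\rho_-a_{\hat\jmath}-c_-)\le\alpha,\qquad
\limsup_{T\to\infty}\mathbb P(x_{\hat\jmath}\ge\hat\rho_+a_{\hat\jmath}+c_+)\le\alpha.
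$$

*Proof.* See Appendix D. ∎

Inverting (7) gives a confidence set with asymptotic coverage at least $1-2\alpha$. With $p$ searched first stages, the test can be applied to each with $\alpha/p$ in place of $\alpha$.

A central limit theorem for maxima does not by itself give Theorem 2, because the identity of the winner can turn on differences far smaller than the approximation error. The proof instead controls all near-winners at once.

## 4 Sharpness

The set obtained from (7) can be unbounded even when the reported first stage is strong. This section shows that the loss is unavoidable.

Let the equation be linear with $p$ endogenous regressors, so that $\varepsilon_{0t}=y_t-Y_t'\theta_0$. One IV $z_{tl}$ is reported for each regressor $Y_{tl}$. In the benchmark law $P_T$, the vector $(y_t,Y_t',z_t')'$ is i.i.d. Gaussian with mean zero. The covariance matrices of $(y_t,Y_t')'$ and of $z_t$ are fixed and non-singular, and

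$$
\mathbb E[z_tY_t']=\frac{d_T}{\sqrt T}\Pi,\qquad\mathbb E[z_t(y_t-Y_t'\theta^*)]=0.
$$

The matrix $\Pi$ is fixed with positive diagonal, $d_T\to\infty$, and $d_T=o(T^{1/34})$. Taken at face value, these data show valid IVs with diverging first-stage $F$ statistics.

For each $l$, the IV and ordinary least squares (OLS) slopes of the null residual on $Y_{tl}$ are

$$
\iota_l(\theta_0)=\frac{\mathbb E[z_{tl}\varepsilon_{0t}]}{\mathbb E[z_{tl}Y_{tl}]},\qquad\beta_l(\theta_0)=\frac{\mathbb E[Y_{tl}\varepsilon_{0t}]}{\mathbb E[Y_{tl}^2]}.
$$

Neither depends on $T$. For jointly Gaussian i.i.d. data and any pool that is valid at $\theta_0$, condition (4) holds with $\rho_\pm=\max\{\pm\beta_l,0\}$ (see Appendix E). I therefore apply (7) with $\hat\rho_\pm=\max\{\pm\hat\beta_l+1/\log T,0\}$, where $\hat\beta_l$ is the sample slope. The estimator $\hat\Sigma$ is as in the examples, and $\hat\sigma$ is the sample standard deviation of $\varepsilon_{0t}$.

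**Theorem 3.** *Fix $\theta_0$.*

*i. If some $\iota_l(\theta_0)$ lies outside the closed interval with endpoints $0$ and $\beta_l(\theta_0)$, then the test (7) based on $(z_{tl},Y_{tl})$ rejects $\theta_0$ with $P_T$-probability tending to one.*

*ii. Suppose that $\iota_l(\theta_0)=\varphi_l\beta_l(\theta_0)$ with $\varphi_l\in[0,1)$ for every $l$. Then there is a sequence of i.i.d. Gaussian models in which $\theta_0$ is true, each regressor has a pool of valid IVs satisfying Assumption 1, and each reported IV is chosen by (3) with $\tau=0$, such that the total variation distance between the law of the reported sample and $P_T$ tends to zero. Hence any test that uses only the reported sample and has asymptotic level $\alpha$ in these models rejects $\theta_0$ under $P_T$ with asymptotic probability at most $\alpha$.*

*Proof.* See Appendix E. ∎

The two parts leave open only the boundary case in which some $\varphi_l$ must equal one. That case does not arise if $p=1$ and the OLS estimand $\theta_{\mathrm{OLS}}$ differs from $\theta^*$. Then $\iota_1=\theta^*-\theta_0$ and $\beta_1=\theta_{\mathrm{OLS}}-\theta_0$, and the values that cannot be refuted are exactly

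$$
\{\theta^*+c\,(\theta^*-\theta_{\mathrm{OLS}}):c\ge0\}.
$$

In this benchmark, a reader can learn the direction in which the truth departs from OLS, and that it departs at least as far as the IV estimand does. The reader cannot learn any upper limit on the departure. Part ii uses crude thresholding alone, which supports the suggestion in Dovì (2021) that this rule represents the worst case. It also uses very large pools. A reader prepared to bound $k$ can apply a Bonferroni critical value on the exposed side.

## 5 Application to the NKPC

Consider the hybrid NKPC of Galí and Gertler (1999), with backward- and forward-looking weights that sum to one. For demeaned variables, its estimating equation is

$$
\Delta\pi_t=\lambda s_t+\gamma_f(\pi_{t+1}-\pi_{t-1})+\varepsilon_t,\qquad\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0, \tag{8}
$$

where $\pi_t$ is inflation and $s_t$ is the forcing variable. The search is for an IV that predicts $Y_t=\pi_{t+1}-\pi_{t-1}$.

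Suppose that inflation changes are weakly predictable:

$$
\Delta\pi_t=u_t^\pi+r_T\mu^\pi_t,\qquad s_t-\mathbb E[s_t\mid\mathcal F_{t-1}]=u_t^s,\qquad r_T=o(L^{-5/2}).
$$

The innovations $u_t^\pi$ and $u_t^s$ are mean-zero sub-Gaussian functions of $e_t$, with fixed $\sigma_\pi^2=\mathbb E[(u_t^\pi)^2]>0$ and $\sigma_{\pi s}=\mathbb E[u_t^\pi u_t^s]$. The process $\mu_t^\pi$ and the IVs are $\mathcal F_{t-1}$-measurable and sub-Gaussian with short memory. Suppose also that $L=o(T^{1/17})$, and that each difference $W_t=Z_{ti}-Z_{tj}$ satisfies $\mathbb E[W_tW_{t-1}]\ge-(1-1/C)\mathbb E[W_t^2]$. Define

$$
\bar\gamma=\frac12-\frac{\lambda\sigma_{\pi s}}{2\sigma_\pi^2}.
$$

**Corollary 1.** *Under these conditions, let $\hat\gamma_f$ be the IV estimate of $\gamma_f$ based on $Z_{\hat\jmath}$, with $\lambda$ held at its true value. Compute $c_+$ at the true parameters, with $\hat\rho_+=\max\{\bar\gamma-\gamma_f,0\}$, $\hat\Sigma$ as in Example 2 and $\hat\sigma$ as in Theorem 2. Then, for every search (3),*

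$$
\limsup_{T\to\infty}\mathbb P\Big(\big(\hat\gamma_f-\max\{\gamma_f,\bar\gamma\}\big)\,a_{\hat\jmath}\ge c_+\Big)\le\alpha.
$$

*Proof.* See Appendix F. ∎

The pull of weak IVs towards OLS is familiar in this literature (Mavroeidis, Plagborg-Møller and Stock, 2014). The corollary rests on the stronger fact that $f_{v\varepsilon}=(\bar\gamma-\gamma_f)f_{vv}$ at every frequency. The search therefore pulls towards $\bar\gamma$ whatever the serial correlation of the candidates. When $\lambda$ is small, $\bar\gamma$ is close to one half. Under the stated conditions, searching for strong IVs then cannot manufacture evidence that forward-looking behaviour clearly dominates. The theorems give no comparable protection to an upper confidence limit for $\gamma_f$ above $\bar\gamma$.

## 6 Conclusion

An undisclosed search for strong IVs destroys only part of the evidence in the reported data. Given bounds on endogeneity, a test based on the reported IV remains valid, with critical values that do not depend on the number of candidates. In the i.i.d. Gaussian benchmark, this test rejects every value that can be refuted, apart from a boundary case.

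Three questions remain open. The best tail bound in (6) is located only between $2\Phi(-c)$ and $e^{-c^2/2}$. The converse is not proved for dependent data, where lags of the reported IV may carry further information. Finally, I have not derived explicit bounds $\rho_\pm$ for strongly predictable regressors under feedback.

## A Proof of Examples 1 and 2

I first collect three facts about short-memory processes. For a smooth function $f$, let $M_n(f)=\sup_z\sum_{i_1,\dots,i_n}|\partial_{i_1}\cdots\partial_{i_n}f(z)|$.

**Lemma 1.** *Let $U_t$ be a vector of at most $Ck$ mean-zero, sub-exponential, short-memory processes with long-run covariance matrix $\Omega$. Let $S=T^{-1/2}\sum_tU_t$, $G\sim\mathcal N(0,\Omega)$ and $L=o(T^{1/17})$.*

*(a) The entries of $\Omega$ are bounded, and $\|S\|_\infty=O_p(L^2)$.*

*(b) The Newey–West estimator with $b_T\to\infty$ and $b_T\lesssim T^{1/5}$ is consistent for $\Omega$, uniformly over entries.*

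*(c) $|\mathbb Ef(S)-\mathbb Ef(G)|\lesssim\{M_1(f)+M_2(f)\}/T+M_3(f)L^5/\sqrt T$.*

*Proof.* The conditional expectation that approximates $U_{t+n}$ with $q=n-1$ is independent of $U_t$. Hence auto- and cross-covariances decay geometrically. The entries of $\Omega$ are therefore bounded, and they differ from those of $\operatorname{Var}(S)$ by $O(1/T)$.

Now let $q=\lceil C_1L\rceil$. Form $\bar U_t$ by clipping each coordinate of $\mathbb E[U_t\mid e_{t+h-q},\dots,e_{t+h}]$ to $[-q,q]$ and recentring. For large $C_1$, each coordinate of $U_t-\bar U_t$ has $L^2$ norm at most $(kT)^{-3}$. Thus $\mathbb E\max_t\|U_t-\bar U_t\|_\infty\lesssim(kT)^{-2}$. With $\bar S=T^{-1/2}\sum_t\bar U_t$, it follows that $\mathbb E\|S-\bar S\|_\infty\lesssim1/T$ and that $\operatorname{Var}(\bar S)-\Omega=O(1/T)$ entrywise. The sequence $\bar U_t$ is $q$-dependent and bounded by $2q$.

(a) Split each sum into $q+1$ sums of independent terms. By Hoeffding's inequality, each coordinate of $\bar S$ has sub-Gaussian norm $O(q^{3/2})$. A union bound contributes a factor $\sqrt L$.

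(b) Products of coordinates of $\bar U$ at lags up to $b_T$ are $(q+b_T)$-dependent and bounded by $4q^2$. By the same argument, their averages are uniformly within $O_p(L^3\sqrt{b_T/T})$ of their means. Summing over lags gives $O_p(L^3b_T^{3/2}/\sqrt T)=o_p(1)$. The bias is $O(1/b_T)$, demeaning contributes $O_p(b_TL^2/\sqrt T)$, and the replacement of $U$ by $\bar U$ is negligible.

(c) Take $G$ independent of the data, and let $R=\sqrt s\,\bar S+\sqrt{1-s}\,G$. Gaussian integration by parts gives

$$
2\frac{d}{ds}\mathbb Ef(R)=s^{-1/2}\,\mathbb E[\bar S'\nabla f(R)]-\operatorname{tr}\{\Omega\,\mathbb E\nabla^2f(R)\}.
$$

Put $\xi_t=\bar U_t/\sqrt T$, $A_t=\sum_{|n-t|\le q}\xi_n$ and $B_t=\sum_{|n-t|\le2q}\xi_n$, with $1\le n\le T$. Then $\xi_t$ is independent of $R-\sqrt sA_t$, and $(\xi_t,A_t)$ is independent of $R-\sqrt sB_t$.

Subtract the zero term $\mathbb E[\xi_t'\nabla f(R-\sqrt sA_t)]$ from $\mathbb E[\xi_t'\nabla f(R)]$ and expand to first order. Move the argument of the Hessian to $R-\sqrt sB_t$, factor the expectation, and move the argument back to $R$. Since $\|\xi_t\|_\infty\lesssim q/\sqrt T$ and $\|A_t\|_\infty,\|B_t\|_\infty\lesssim q^2/\sqrt T$, this gives

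$$
s^{-1/2}\,\mathbb E[\xi_t'\nabla f(R)]=\operatorname{tr}\{\mathbb E[A_t\xi_t']\,\mathbb E\nabla^2f(R)\}+O\big(M_3(f)q^5T^{-3/2}\big).
$$

Sum over $t$, use $\sum_t\mathbb E[A_t\xi_t']=\operatorname{Var}(\bar S)$, and integrate over $s\in(0,1)$. Replacing $\bar S$ by $S$ costs $O(M_1(f)/T)$. ∎

A product of two sub-Gaussian short-memory processes is sub-exponential with short memory. To see the latter, approximate each factor, and use Hölder's inequality together with $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$. Conditional expectation approximates the product at least as well in $L^2$.

**Example 1.** Take $m_j=\sqrt T\,\mathbb E[Z_{tj}Y_t]$, $\psi_{tj}=Z_{tj}Y_t-\mathbb E[Z_{tj}Y_t]$ and $\chi_{tj}=Z_{tj}\varepsilon_t$. Parts i and ii of Assumption 1 hold with no remainder. For $W_t=Z_{ti}-Z_{tj}$,

$$
\operatorname{Cov}(W_tY_t,W_t\varepsilon_t)=\mathbb E[W_t^2\operatorname{Cov}(Y_t,\varepsilon_t\mid Z_t)],\qquad
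\operatorname{Var}(W_tY_t)\ge\mathbb E[W_t^2\operatorname{Var}(Y_t\mid Z_t)],
$$

and $\operatorname{Var}(W_t\varepsilon_t)=\mathbb E[W_t^2\operatorname{Var}(\varepsilon_t\mid Z_t)]$. These give part iv. Lemma 1(b) gives part v.

**Example 2.** Take $m_j=\sqrt T\,r_T\mathbb E[Z_{tj}\mu_t]$, $\psi_{tj}=Z_{tj}v_t$ and $\chi_{tj}=Z_{tj}\varepsilon_t^\circ$. The last two have mean zero, so (1) implies $r_T\mathbb E[Z_{tj}\mu_t^\circ]=0$. By Lemma 1(a), the remainders are $O_p(r_TL^2)=o_p(L^{-1/2})$. This gives parts i and ii.

Collect terms by the date of the shock, as in West (1997). Up to a bounded number of boundary terms,

$$
\sum_tW_tv_t=\sum_s\sum_{l=0}^hW_{s-l}\,v^{(l)}(e_s),
$$

and likewise for $\varepsilon^\circ$. These are martingales, because $W_{s-l}$ is $\mathcal F_{s-1}$-measurable. Their long-run covariance is therefore

$$
\sum_{l,n}\mathbb E[v^{(l)}(e_s)\varepsilon^{(n)}(e_s)]\;\mathbb E[W_{s-l}W_{s-n}]=\int f_{v\varepsilon}\,dF_W.
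$$

Their long-run variances are $\int f_{vv}\,dF_W$ and $\int f_{\varepsilon\varepsilon}\,dF_W\lesssim\mathbb E[W_t^2]$. Part iv follows. The long-run covariance matrix of $(Z_{tj}Y_t,Z_{tj}\varepsilon_t)$ is $\Sigma_j+O(r_T)$ uniformly in $j$, so Lemma 1(b) gives part v. ∎

**Controls and standardisation.** Suppose a fixed number of sub-Gaussian short-memory controls are partialled out in sample. Let them be orthogonal to $\varepsilon_t$, with a second-moment matrix bounded away from singularity. Read $Z_{tj}$ and $Y_t$ in the examples as population residuals. By Lemma 1(a), using sample residuals changes $a_j$ and $x_j$ by $O_p(L^2/\sqrt T)$. It changes each product entering $\hat\Sigma$ by $O_p(L^3/\sqrt T)$, and hence $\hat\Sigma$ by $O_p(b_TL^3/\sqrt T)$, all uniformly.

In Example 2 with $\mathbb E[Z_{tj}^2]=1$, scaling each IV to unit sample second moment multiplies it by $1+O_p(L^2/\sqrt T)$. This changes $a_j$ and $x_j$ by $O_p(r_TL^2+L^4/\sqrt T)=o_p(L^{-1/2})$. Assumption 1 is preserved in both cases.

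## B Proof of Theorem 1

It suffices to prove (5), since the other inequality follows on replacing $x$ by $-x$. Condition on $\tau$, discard candidates with $\tau_j=-\infty$, and write $\rho=\rho_-$. Let $g$ be a standard Gaussian vector, with law $\mathbb G$, such that

$$
a_j=m_j+w_j'g,\qquad x_j+\rho a_j=\rho m_j+u_j'g,
$$

where $m_j$, $w_j$ and $u_j$ are odd in $j$. The left inequality in (4) reads

$$
(w_i-w_j)'(u_i-u_j)\ge0\quad\text{for all }i,j. \tag{B.1}
$$

Let $\mathcal C_j=\{g:\hat\jmath=j\}$. Completing the square gives

$$
Q_j:=\mathbb E\Big[\mathbf 1\{g\in \mathcal C_j\}\,e^{-\eta u_j'g-\eta^2|u_j|^2/2}\Big]=\mathbb G(\mathcal C_j+\eta u_j).
$$

**Step 1: the translated cells are disjoint.** Take $g\in \mathcal C_j$ and $\tilde g\in \mathcal C_i$ with $i\ne j$. Candidate $j$ beats $i$ at $g$, and $i$ beats $j$ at $\tilde g$. The tie-breaking rule makes one of these comparisons strict. Adding them gives $(w_j-w_i)'(g-\tilde g)>0$. By (B.1),

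$$
(w_j-w_i)'\{(g+\eta u_j)-(\tilde g+\eta u_i)\}>0,
$$

so the two translated points differ. Hence $\sum_jQ_j\le1$, which is (5) when $\rho=0$.

**Step 2: wrongly signed first stages have little mass.** Fix $c>0$, and let $\mathcal B$ be the union of the sets $\mathcal C_j+\eta u_j$ over all $j$ with $m_j<-c|w_j|$. Take two such indices $i$ and $j$, possibly equal, and points $g\in \mathcal C_j$ and $\tilde g\in \mathcal C_i$. Since $j$ beats $-i$ at $g$, and $i$ beats $-j$ at $\tilde g$,

$$
m_j+w_j'g+\tau_j\ge-m_i-w_i'g+\tau_i,\qquad m_i+w_i'\tilde g+\tau_i\ge-m_j-w_j'\tilde g+\tau_j.
$$

Add these inequalities, and apply (B.1) to the pair $(j,-i)$. The result is

$$
(w_i+w_j)'\{(g+\eta u_j)+(\tilde g+\eta u_i)\}\ge-2(m_i+m_j)>2c\,|w_i+w_j|.
$$

Thus the sum of any two points of $\mathcal B$ has norm greater than $2c$. The open $c$-neighbourhood $\mathcal B_c$ of $\mathcal B$ is therefore disjoint from $-\mathcal B_c$, and so $\mathbb G(\mathcal B_c)\le1/2$. The Gaussian isoperimetric inequality (Borell, 1975) states that $\mathbb G(\mathcal B_c)\ge\Phi(\Phi^{-1}(\mathbb G(\mathcal B))+c)$. It follows that $\mathbb G(\mathcal B)\le\Phi(-c)$.

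**Step 3: conclusion.** If $w_j=0$ and $m_j<0$, then $-j$ always beats $j$ and $Q_j=0$. For all other $j$, let $\zeta_j=\max\{-m_j,0\}/|w_j|$, with $0/0=0$. Steps 1 and 2 give $\sum_jQ_j\mathbf 1\{\zeta_j>c\}\le\Phi(-c)$ for every $c>0$. Since $s\zeta-s^2\le\zeta^2/4$ for all $s$, the left side of (5) equals

$$
\sum_jQ_j\,e^{-\eta\rho m_j-\eta^2\rho^2|w_j|^2}\le\sum_jQ_j\,e^{\zeta_j^2/4}\le1+\int_0^\infty\frac c2\,e^{c^2/4}\,\Phi(-c)\,dc.
$$

The last expression is $\mathbb E\exp(\max\{N,0\}^2/4)=(1+\sqrt2)/2$, where $N$ is standard normal. ∎

## C Proof of Proposition 1

**Part i.** Write $a_j=m_j+\xi_j$ with $m_j=\mathbb E[a_j]$. Fix $q\in\mathbb R$, and let $j^*$ be the non-random index selected at the scores $(m_j+q)_j$. Suppose that $\xi_{\hat\jmath}<q\le\xi_{j^*}$. Then $\hat\jmath\ne j^*$ and

$$
U_{\hat\jmath}(m_{\hat\jmath}+q)\ge U_{\hat\jmath}(a_{\hat\jmath})\ge U_{j^*}(a_{j^*})\ge U_{j^*}(m_{j^*}+q)\ge U_{\hat\jmath}(m_{\hat\jmath}+q).
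$$

All terms are equal, so each of the two indices wins a tie against the other. This is impossible. Hence $\mathbb P(\xi_{\hat\jmath}<q)\le\mathbb P(\xi_{j^*}<q)=\Phi(q)$, and $\xi_{\hat\jmath}$ stochastically dominates a standard normal variable.

Conditionally on all the scores, $x_{\hat\jmath}-\varrho\xi_{\hat\jmath}$ is $\mathcal N(0,1-\varrho^2)$, so it is independent of $\xi_{\hat\jmath}$. Since $\varrho\ge0$, the moment $x_{\hat\jmath}$ also dominates a standard normal variable.

**Part ii.** Let $g_1,\dots,g_k$ be independent standard normal variables, let $M>0$, and set $\tau=0$. For $1\le j\le k$, put

$$
x_j=k^{-1/2}\sum_{n\le j}g_n,\qquad a_j=M+\sum_{n<j}M^{-n}(x_n+c).
$$

For $i>j>0$,

$$
\operatorname{Cov}(a_i-a_j,x_i-x_j)=\sum_{j\le n<i}M^{-n}(n-j)/k\ge0.
$$

Also $\operatorname{Cov}(a_i+a_j,x_i+x_j)\ge0$ for all $i,j>0$. Thus the left inequality in (4) holds with $\rho_-=0$.

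Almost surely, for all large $M$, the search selects the first $j>0$ with $x_j<-c$, or $k$ if there is none. Hence $\mathbb P(x_{\hat\jmath}\le-c)\to\mathbb P(\min_{1\le j\le k}x_j\le-c)$ as $M\to\infty$. By Donsker's theorem and the reflection principle, this tends to $2\Phi(-c)$ as $k\to\infty$. ∎

## D Proof of Theorem 2

By symmetry it suffices to treat the lower tail. Write $\rho=\rho_-$, $\kappa=\kappa(\rho)$ and $V_j=V_j^-$, and set

$$
\eta=\sqrt{2\log(\kappa/\alpha)}\,/\sigma_T,\qquad c_0=\log(\kappa/\alpha)/\eta.
$$

Fix $\epsilon\in(0,1)$ and let $\delta=\epsilon/\sqrt L$. The bounds in Steps 1 and 2 are uniform in $m$ and $\tau$, so I treat $\tau$ as fixed there and discard candidates with $\tau_j=-\infty$.

For any array $(a,x)$, define $D_j=x_j+\rho a_j$, $R_j=D_j+\eta V_j/2$ and

$$
\Psi(a,x)=\frac1\delta\Big\{\max_j(a_j+\tau_j-\delta R_j)-\max_j(a_j+\tau_j)\Big\}.
$$

Let $\tilde\jmath$ attain the first maximum, and let $i$ come within $\Delta$ of attaining the second. Evaluating each maximum at the other index gives

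$$
-R_i-\Delta/\delta\le\Psi(a,x)\le-R_{\tilde\jmath}. \tag{D.1}
$$

**Step 1: a Gaussian tail bound for $\Psi$.** Let $(a^G,x^G)$ be Gaussian, with means $(m,0)$ and the long-run covariances of $(\psi,\chi)$. As in Appendix B, write $a_j^G=m_j+w_j'g$ and $D_j=\rho m_j+u_j'g$. Assumption 1.iv gives (B.1), and also $|u_i-u_j|^2\le K|w_i-w_j|^2$ for a constant $K$. Take $T$ large enough that $K\delta^2\le1$ and $\delta(1+\rho)\le1/2$. Define

$$
\tilde a_j=a_j^G-\delta D_j,\qquad\tilde D_j=D_j+K\delta\,w_j'g,\qquad\tilde\rho=\frac\rho{1-\delta\rho},\qquad\tilde x_j=\tilde D_j-\tilde\rho\,\tilde a_j.
$$

These arrays are odd in $j$, and $\mathbb E[\tilde x_j]=0$. With $w=w_i-w_j$ and $u=u_i-u_j$,

$$
\operatorname{Cov}(\tilde a_i-\tilde a_j,\tilde D_i-\tilde D_j)=(1-K\delta^2)\,w'u+\delta(K|w|^2-|u|^2)\ge0.
$$

So $(\tilde a,\tilde x)$ satisfies the left inequality in (4) with the constant $\tilde\rho$. The index $\tilde\jmath$ is the outcome of a search with scores $\tilde a_j$ and preferences $\tau_j-\delta\eta V_j/2$, which are even in $j$. Theorem 1 therefore applies. Its constant is $\kappa(\tilde\rho)=\kappa$, and its variance terms satisfy $\tilde V_j=V_j+O(\delta)$ uniformly.

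By a union bound, $\max_j|w_j'g|\le C\sqrt L$ with probability tending to one. On that event, $|\tilde D_j+\eta\tilde V_j/2-R_j|\le C\epsilon$ for all $j$, where $C$ does not depend on $\epsilon$. By (D.1), (5) and Markov's inequality,

$$
\mathbb P\big(\Psi(a^G,x^G)\ge c_0-5\epsilon\big)\le\kappa\,e^{-\eta(c_0-C\epsilon)}+o(1)\le\alpha\,e^{C\epsilon}+o(1). \tag{D.2}
$$

**Step 2: Gaussian approximation.** Let $(a^*,x^*)$ be the linear terms in Assumption 1.i, including $m_j$ but without the remainders. Form $\tilde\Psi$ by replacing both maxima in $\Psi$ by

$$
F(z)=\Lambda^{-1}\log\sum_je^{\Lambda z_j},\qquad \Lambda=L/(\delta\epsilon).
$$

Since $0\le F(z)-\max_jz_j\le\log(2k)/\Lambda$, we have $|\tilde\Psi-\Psi|\le\epsilon$. Direct differentiation gives $M_1(F)=1$, $M_2(F)\le2\Lambda$ and $M_3(F)\le6\Lambda^2$.

Each argument of $F$ is affine in the centred sums, with coefficients whose absolute values add to at most 2. For fixed $\epsilon$, it follows that $M_n(\tilde\Psi)\lesssim\delta^{-1}\Lambda^{n-1}$ for $n\le3$.

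Let $H$ be a smooth function that rises from 0 at $c_0-4\epsilon$ to 1 at $c_0-3\epsilon$, and put $f=H\circ\tilde\Psi$. The chain rule gives $M_1(f)\lesssim L^{1/2}$, $M_2(f)\lesssim L^2$ and $M_3(f)\lesssim L^{7/2}$. By Lemma 1(c),

$$
|\mathbb Ef(a^*,x^*)-\mathbb Ef(a^G,x^G)|\lesssim L^{17/2}/\sqrt T\to0.
$$

Since $\mathbf 1\{\Psi\ge c_0-2\epsilon\}\le f\le\mathbf 1\{\Psi\ge c_0-5\epsilon\}$, (D.2) yields

$$
\mathbb P\big(\Psi(a^*,x^*)\ge c_0-2\epsilon\big)\le\alpha\,e^{C\epsilon}+o(1). \tag{D.3}
$$

**Step 3: the feasible test.** With probability tending to one, $\hat\rho_-\ge\rho$, and hence $\kappa(\hat\rho_-)\ge\kappa$. Consistency of $\hat\Sigma$, $\hat\rho_-$ and $\hat\sigma$ then gives

$$
c_-\ge c_0+\eta V_{\hat\jmath}/2-o_p(1).
$$

Recall that $a_{\hat\jmath}\ge0$. Outside an event of vanishing probability, rejection in the lower tail therefore implies that $R_{\hat\jmath}$, evaluated at $(a^*,x^*)$, is at most $-c_0+\epsilon$.

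The index $\hat\jmath$ comes within $\Delta=2\max_j|a_j-a_j^*|=o_p(\delta)$ of maximising $a_j^*+\tau_j$. By (D.1), rejection thus implies $\Psi(a^*,x^*)\ge c_0-2\epsilon$, again outside an event of vanishing probability. Apply (D.3) and let $\epsilon\downarrow0$. ∎

## E Proof of Theorem 3

For mean-zero jointly Gaussian $(W,Y,\varepsilon)$ with $\mathbb E[W\varepsilon]=0$, Isserlis' formula gives

$$
\operatorname{Cov}(WY,W\varepsilon)=\mathbb E[W^2]\,\mathbb E[Y\varepsilon],\quad
\operatorname{Var}(WY)\ge\mathbb E[W^2]\,\mathbb E[Y^2],\quad
\operatorname{Var}(W\varepsilon)=\mathbb E[W^2]\,\mathbb E[\varepsilon^2].
$$

Hence Assumption 1.iv holds for every valid Gaussian pool, with $\rho_\pm=\max\{\pm\beta_l,0\}$.

**Part i.** Under $P_T$, the score and moment of $z_l$ satisfy $a/d_T\to_p\Pi_{ll}>0$ and $x/d_T\to_p\iota_l\Pi_{ll}$. Moreover $\hat\rho_\pm\to_p\rho_\pm$ and $c_\pm=O_p(1)$. Since $\iota_l\notin[-\rho_-,\rho_+]$ and $d_T\to\infty$, one of the inequalities in (7) holds with probability tending to one.

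**Part ii.** Variables without a time index denote vectors in $\mathbb R^T$.

*The pools.* Choose $\nu=\nu_T\downarrow0$ so slowly that $d_T^2/\nu^2=o(T^{1/17})$. The matrix $\operatorname{Var}(z_t\mid y_t,Y_t)$ tends to a positive definite limit. For large $T$, the benchmark can therefore be represented as $z_l=z_l^\circ+\nu n_l$. Here $(y_t,Y_t,z_t^\circ)$ is i.i.d. Gaussian with $\operatorname{Var}(z_t^\circ\mid y_t,Y_t)\succeq I/C$, and the $n_l$ are independent standard Gaussian vectors, independent of $(y,Y,z^\circ)$. Put

$$
b_l=\frac{\varphi_ld_T\Pi_{ll}}{\sqrt T\,\mathbb E[Y_{tl}^2]},\qquad q_l=z_l^\circ-b_lY_l.
$$

Then

$$
\mathbb E[q_{tl}\varepsilon_{0t}]=\frac{d_T\Pi_{ll}}{\sqrt T}(\iota_l-\varphi_l\beta_l)=0,\qquad
\mathbb E[q_{tl}Y_{tl}]=(1-\varphi_l)\frac{d_T\Pi_{ll}}{\sqrt T}. \tag{E.1}
$$

Let $H_l=b_l(T\,\mathbb E[Y_{tl}^2])^{1/2}$ and $k_l=\lceil\exp\{H_l^2/(2\nu^2)\}\rceil$. The pool for regressor $l$ is

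$$
Z_{lj}=q_l+\nu\,n_{lj},\qquad j=1,\dots,k_l,
$$

with fresh independent standard Gaussian vectors $n_{lj}$. By (E.1), every candidate is valid at $\theta_0$. Also $\log(k_lT)=o(T^{1/17})$. The remaining parts of Assumption 1 follow as in Example 1.

*The winner.* Let $\bar Y_l=Y_l/|Y_l|$, $M_l=\max_jn_{lj}'\bar Y_l$ and $M_l^-=\max_j(-n_{lj}'\bar Y_l)$. Both maxima equal $\sqrt{2\log k_l}+O_p(1)$. The best positively signed candidate beats every negatively signed one if

$$
2q_l'\bar Y_l>\nu(M_l^--M_l).
$$

The right side is $o_p(1)$. The left side diverges in probability, by (E.1) and $\varphi_l<1$. At a cost of $o(1)$ in total variation, I may therefore assume that the search reports the $Z_{lj}$ with the largest $n_{lj}'\bar Y_l$.

Given $(y,Y,z^\circ)$, the noise vector of this candidate is $M_l\bar Y_l+n_l^\perp$. The component $n_l^\perp$ is standard Gaussian on the orthogonal complement of $\bar Y_l$ and is independent of $M_l$. These pairs are independent across $l$, and their conditional law depends only on $Y$.

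Let the $N_l$ be further independent standard normal variables, and set $n_l=N_l\bar Y_l+n_l^\perp$. Then $(y,Y,z^\circ+\nu n)$ has law $P_T$, while the reported IV is

$$
z_l^\circ+\nu n_l+\Delta_l\bar Y_l,\qquad\Delta_l=\nu(M_l-N_l)-b_l|Y_l|.
$$

*The distance.* The choice of $k_l$ gives $\nu\sqrt{2\log k_l}=H_l+O(\nu)$. Also $b_l|Y_l|=H_l+O_p(b_l)$. Hence $\Delta_l\to_p0$.

Given $(y,Y,n,M)$, the shifts $\Delta_l\bar Y_l$ are fixed, and $z^\circ$ is Gaussian with covariance matrix at least $I/C$. The shifts therefore change its conditional law by at most $C\sum_l|\Delta_l|$ in total variation. The overall distance from $P_T$ is at most

$$
\mathbb E\min\Big\{1,\;C\sum_l|\Delta_l|\Big\}+o(1)\to0.
$$

The rejection probabilities of any test under the two laws differ by no more than this distance. ∎

## F Proof of Corollary 1

Equation (8) gives $\varepsilon_t=(1-\gamma_f)\Delta\pi_t-\gamma_f\Delta\pi_{t+1}-\lambda s_t$. Subtracting its conditional mean, which is zero, puts the model in the form of Example 2 with $h=1$ and

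$$
v_t=u_t^\pi+u_{t+1}^\pi,\qquad\varepsilon_t^\circ=(1-\gamma_f)u_t^\pi-\gamma_fu_{t+1}^\pi-\lambda u_t^s,
$$

$$
\mu_t=\mu_t^\pi+\mu_{t+1}^\pi,\qquad\mu_t^\circ=-\gamma_f\big(\mu_{t+1}^\pi-\mathbb E[\mu_{t+1}^\pi\mid\mathcal F_{t-1}]\big).
$$

The last two processes are sub-Gaussian with short memory, since conditioning on $\mathcal F_{t-1}$ preserves both properties. Direct calculation gives

$$
f_{vv}(\omega)=2\sigma_\pi^2(1+\cos\omega),\qquad
f_{v\varepsilon}(\omega)=\{(1-2\gamma_f)\sigma_\pi^2-\lambda\sigma_{\pi s}\}(1+\cos\omega)=(\bar\gamma-\gamma_f)f_{vv}(\omega).
$$

Moreover,

$$
\int f_{vv}\,dF_W=2\sigma_\pi^2\big(\mathbb E[W_t^2]+\mathbb E[W_tW_{t-1}]\big)\ge\mathbb E[W_t^2]/C.
$$

Example 2 therefore applies with $\rho_\pm=\max\{\pm(\bar\gamma-\gamma_f),0\}$. Finally, $x_{\hat\jmath}=(\hat\gamma_f-\gamma_f)a_{\hat\jmath}$, so

$$
x_{\hat\jmath}-\rho_+a_{\hat\jmath}=\big(\hat\gamma_f-\max\{\gamma_f,\bar\gamma\}\big)\,a_{\hat\jmath}.
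$$

The claim follows from the upper-tail bound in Theorem 2. ∎
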